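# Exact adaptation to irregular errors by the bootstrap in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the bootstrap can reproduce the whole local experiment in nonparametric regression, and not only the distribution of a linear estimator. The design is random on the $d$-dimensional cube and the regression function has known Hölder smoothness $s$. The errors are independent and identically distributed, with mean zero and exponential tails. The squared Hellinger distance between their unknown density and its translate by $t$ is of exact order $|t|^\beta$, for an unknown $\beta\in[1,2]$; jumps, cusps and fractal densities are allowed. For $s<d$ we construct a bootstrap that is consistent in total variation for all the errors in a window of the optimal order. It gives confidence intervals that are asymptotically no longer, constant included, than the shortest fixed-length intervals obtainable from such a window when the error density is known. For $\beta<2$ the threshold is sharp: uniform consistency in total variation is impossible when $s\ge d$, and when $s>d$ ignorance of the density lengthens intervals by a power of $n$ in the worst case.

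*Key words and phrases.* Adaptive estimation, bootstrap, confidence interval, deconvolution, Hellinger distance, nonparametric regression, total variation.

## 1. Introduction

Hall [12] showed that percentile-$t$ intervals for the expected value of a kernel regression estimator have coverage error of order $n^{-1}$, although the estimator uses a vanishing fraction of the sample. The reason is that the errors share one distribution, whose variance and skewness can be learned from all $n$ residuals. Later work has treated bands, local polynomials and bias correction [5, 19], again for linear estimators.

Hall's explanation suggests a larger question. If the whole sample is available for learning the error distribution, and only a small window is used for inference at a point, does it matter at all that the distribution is unknown? The question is sharpest for irregular errors. When the error density has a jump, for example, linear estimators are inefficient by a power of $n$, and efficient procedures depend on fine features of the density.

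We treat one point $x_0$, a random design in $d$ dimensions, and a regression function of known smoothness $s$. The errors are identically distributed with mean zero and exponential tails. We measure their irregularity by an index $\beta\in[1,2]$, defined at (2.2), which is 1 for a density with a jump and 2 when Fisher information is finite. The appropriate window contains about $N=n^{\beta s/(\beta s+d)}$ observations.

Existing results are of two kinds.

(i) With finite Fisher information, the error density can be unknown at no first-order cost. See Stone [21] and Bickel [4] for parametric models, and Linton and Xiao [17] for nonparametric regression.

(ii) With infinite Fisher information, the adaptation results known to us concern rates. Jirak, Meister and Reiß [14] treat one-sided errors; the limit experiment for densities with jumps at their endpoints is found in [18]. Baraud, Birgé and Sart [3] select the error density and the regression function together, and bound an integrated Hellinger risk. In the location model, Compton and Valiant [7] attain the known-density rate up to logarithms for centered mixtures of symmetric log-concave densities, and show that this is impossible for symmetric unimodal densities. See [6] for linear regression.

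Our results, under the assumptions above, are as follows.

(i) If $s<d$, there is a bootstrap that reproduces in total variation the joint distribution of the errors in any window at $x_0$ of $O(N)$ observations. Every statistic of those errors is therefore calibrated correctly in the limit, whether or not it is pivotal or has a limit distribution.

(ii) If $s<d$, the shortest fixed-length interval that an oracle knowing the error density can form from such a window can be matched, constant included. The procedure uses neither the density nor $\beta$.

(iii) If $\beta<2$, no method achieves (i) uniformly over the class when $s\ge d$, and (ii) fails by a power of $n$ when $s>d$.

Result (i) requires the error density to be resolved on a scale finer than the accuracy with which the regression function can be estimated. Residuals cannot do this, even for uniform errors and the best pilot estimator (Theorem 2.1). Our main task is to remove the pilot's error from the distribution of the residuals, although it cannot be removed from the residuals themselves.

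The results have limits. The oracle in (ii) is confined to an arbitrary fixed multiple of the optimal bandwidth. We obtain no rate for the coverage error, and the construction is not computationally efficient. We do not decide (ii) when $s=d$.

Section 2 explains the method and Section 3 discusses bias and length. Section 4 contains the formal statements, and Section 5 their proofs.

## 2. Main ideas

We observe
$$Y_i=g(X_i)+e_i,\qquad 1\le i\le n, \tag{2.1}$$
where $X_i\in[0,1]^d$ and the errors have density $f$ and distribution $F$. Let $r$ be the largest integer less than $s$. Write $\mathscr G$ for the functions whose derivatives of orders $0,\dots,r$ are bounded by $L$, and whose derivatives of order $r$ are Hölder continuous with exponent $s-r$ and constant $L$.

For densities put $H(p,q)=\|\sqrt p-\sqrt q\|_2$, and let $p_t=p(\cdot-t)$ denote a translate. The class $\mathscr F_\beta$ consists of the densities $f$ such that, for all $y>0$ and real $t$,
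$$Ee_1=0,\qquad P(|e_1|>y)\le Be^{-y/B},\qquad B^{-1}\min(|t|,1)^\beta\le H^2(f,f_t)\le B|t|^\beta. \tag{2.2}$$
For suitable $B$, uniform and centered exponential densities have $\beta=1$, and a centered gamma density with shape parameter in $[1,2)$ has $\beta$ equal to that parameter; see [13]. There is no restriction on the number, position or form of the singularities. Section 5 exhibits members of $\mathscr F_\beta$ that are rough on a whole interval.

Define
$$h_\beta=n^{-1/(\beta s+d)},\qquad \delta=h_\beta^s,\qquad N=nh_\beta^d=\delta^{-\beta}. \tag{2.3}$$
Across a window of side $h_\beta$, the function $g$ can depart from a polynomial by about $\delta$, and a shift of that size is just detectable from the $N$ observations there.

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Since
$$\|\hat F^m-F^m\|\le m^{1/2}H(\hat f,f), \tag{2.4}$$
resampling from a density $\hat f$ succeeds if $H^2(\hat f,f)=o_p(N^{-1})$. This calls for resolution finer than $\delta$, and there are two obstacles.

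The first is variance. At resolution $\delta$ the density has about $\delta^{-1}$ parameters, so the stochastic error is about $(n\delta)^{-1}$. This is of smaller order than $N^{-1}=(n\delta^{d/s})^{-1}$ exactly when $s<d$.

The second is that a pilot estimate of $g$ errs by about $\delta$. Residuals are therefore blurred on the very scale that matters. For smooth densities such blurring can be harmless [10], but here it is not.

To remove it, consider a cube so small that the pilot's error is nearly a constant $\mu$. Let $q$ be the smoothed density of the residuals in that cube. We want $q(y+\mu)$, but $\mu$ cannot be estimated to within $o(\delta)$. It can, however, be estimated with *bias* $o(\delta)$, up to a constant common to all cubes. If $Z_1,Z_2,\dots$ are independent unbiased estimators of $\mu$, and $\hat q$ is an independent unbiased estimator of $q$, then
$$\sum_{j=0}^{k-1}\frac{Z_1\cdots Z_j}{j!}\,\hat q^{(j)}(y) \tag{2.5}$$
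is unbiased for a Taylor polynomial of $q(y+\mu)$. Its variance is large, but there are enough cubes to average it away.

Products of independent estimators have been used to reduce bias for smooth functionals [16, 20]. The difference here is that $\mu$ is larger than the smoothing bandwidth, so the early terms of (2.5) need not decrease. We rely on a kernel that is an entire function of exponential type, and on a pilot whose errors have sufficiently light exponential tails. The $Z_j$ are built from a smoothed score function, a device used for location estimation in [11, 21].

The following result shows that a correction of some kind is needed.

**Theorem 2.1.** *Let the design be uniform and let $F$ be uniform on $[-1,1]$, so that $\beta=1$. For any estimator $\tilde g$, let $G$ be the conditional distribution, given the data, of the residual $Y-\tilde g(X)$ of a new observation. There is $c>0$ such that, for large $n$ and some $g\in\mathscr G$,*
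$$P\{\|G^{\lceil N\rceil}-F^{\lceil N\rceil}\|\ge c\}\ge 1/8.$$

*Proof.* Divide $[0,1]^d$ into $M\asymp h_1^{-d}$ equal cubes. On each place a copy $v_j$ of a smooth nonnegative bump of height $a\delta$, and put $g_\xi=\sum\xi_jv_j$ with independent random signs $\xi_j$. For small $a$, all $g_\xi$ lie in $\mathscr G$. Changing one sign moves the distribution of the sample by squared Hellinger distance at most $2a\delta n/M\le1/4$. Hence any estimator of $\xi_j$ errs with probability at least $1/4$, and with probability at least $1/8$ any estimator of $\xi$ errs in at least $M/8$ places.

Apply this to the sign vector whose function is nearest to $\tilde g$ in the metric $\int\min(|g'-g''|,2)$. With probability at least $1/8$ we obtain $\int\min(|g_\xi-\tilde g|,2)\ge c'\delta=c'/N$. This integral is twice the mass that $G$ places outside $[-1,1]$, and the result follows. ∎

## 3. Bias and interval length

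Once the errors in a window can be simulated, so can the data in that window, under any hypothesized $g$. Bias then needs no separate correction, because an interval can be calibrated against the least favorable $g\in\mathscr G$. This is the approach of Donoho [9] and Armstrong and Kolesár [1] for normal errors.

Let $\mathscr W(h)$ be the cube of side $h$ centered at $x_0$. Fix a nonempty set $\mathscr P$ of design densities, which may be a single density. For any error density $f'$, define $\Lambda(f',\alpha,h)$ as the infimum of the numbers $l$ for which some estimator $T$, based on the pairs with $X_i\in\mathscr W(h)$, satisfies
$$P\{|T-g(x_0)|\le l\}\ge1-\alpha \tag{3.1}$$
for all $g\in\mathscr G$ and all designs in $\mathscr P$, when the errors have density $f'$. The estimator may depend on $f'$ in any way. Thus $\Lambda(f,\alpha,h)$ is the exact finite-sample half-length available to an oracle.

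Take $f\in\mathscr F_\beta$, fixed $\lambda>0$ and $0<\alpha<1/2$, and design densities bounded away from zero and infinity. For every $s$ and $d$, and large $n$,
$$c\delta\le\Lambda(f,\alpha,\lambda h_\beta)\le C\delta\log n. \tag{3.2}$$
The lower bound holds even if the oracle uses the whole sample; both bounds are proved in Section 5. By comparison, intervals based on linear estimators have length at least of order $n^{-s/(2s+d)}$.

No formula for $\Lambda$ is needed. Our interval is the oracle's interval for $\hat f$, at a slightly adjusted level.

## 4. Approximations in total variation

We assume that:

(a) the $X_i$ are independent, with a common density lying between $B^{-1}$ and $B$, as do all members of $\mathscr P$;

(b) $g\in\mathscr G$;

(c) the $e_i$ are independent of one another and of the design, with density $f\in\mathscr F_\beta$ for some $\beta\in[1,2]$;

(d) $x_0$ is an interior point, and $D\subset[0,1]^d$ is a fixed closed cube not containing it.

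Procedures may depend on $s,d,L,B$ and $D$, but not on $\beta$ or $f$. Convergence in Theorems 4.1 and 4.2 is uniform over $g$, $\beta$, $f$ and the design density.

**Theorem 4.1.** *Assume (a)–(d) and $s<d$. There are estimators $\hat f$ and $\hat h$, computed from the pairs with $X_i\in D$, such that*
$$NH^2(\hat f,f)\to0\ \text{ in probability},\qquad P(h_\beta\le\hat h\le Ch_\beta)\to1. \tag{4.1}$$
*Fix $\lambda>0$, let $h\le\lambda h_\beta$, and draw $e_i^*$ independently from $\hat f$. Write $\mathbf e$ and $\mathbf e^*$ for the vectors of those $e_i$ and $e_i^*$ with $X_i\in\mathscr W(h)$. Then*
$$\sup_A\big|P(\mathbf e^*\in A\mid\text{data})-P(\mathbf e\in A\mid X_1,\dots,X_n)\big|\to0\ \text{ in probability}. \tag{4.2}$$
*In particular, let $T$ be any real measurable function of the design and $\mathbf e$, and let $\hat t_\alpha$ be the $\alpha$-quantile of its bootstrap version. Then $P(T<\hat t_\alpha)\le\alpha+o(1)$ and $P(T\le\hat t_\alpha)\ge\alpha-o(1)$, uniformly in $T$.*

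**Theorem 4.2.** *Assume (a)–(d) and $s<d$, with the design density in $\mathscr P$. Fix $\lambda>0$ and $0<\alpha<1/2$. There is an interval $[\hat T-\hat l,\hat T+\hat l]$ such that*
$$P\{|\hat T-g(x_0)|\le\hat l\}\ge1-\alpha-o(1),\qquad P\{\hat l\le\Lambda(f,\alpha,\lambda h_\beta)+n^{-1}\}\to1.$$

By (3.2), the term $n^{-1}$ is negligible relative to $\Lambda$.

**Theorem 4.3.** *Let the design be uniform, let $1\le\beta<2$, and let $B$ exceed a constant depending on $\beta$. Write $P_f$ and $E_f$ for probability and expectation when $g\equiv0$ and the error density is $f$.*

*(i) Let $m\ge\lambda n^{\beta/(\beta+1)}$ for a fixed $\lambda>0$. Every data-dependent probability measure $\hat P$ on $\mathbb R^m$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathscr F_\beta}E_f\|\hat P-F^m\|>0.$$
*Consequently, if $s\ge d$ and $h\asymp h_\beta$, no resampling method satisfies (4.2) uniformly over $\mathscr F_\beta$.*

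*(ii) Let $s>d$. Suppose that an interval $\mathscr I$ covers $g(x_0)$ with probability at least $1-\alpha-o(1)$, uniformly over $\mathscr G\times\mathscr F_\beta$, where $\alpha<1/2$. Then, for some $c>0$,*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathscr F_\beta}P_f\big\{|\mathscr I|\ge cn^{-3s/\{(\beta+1)(2s+d)\}}\big\}>0.$$

The length in (ii) exceeds the upper bound in (3.2) by a power of $n$ exactly when $(2-\beta)(s-d)>0$.

When $s\ge d$, Theorem 4.1 can still be applied with any smoothness $s'<d$. It gives (4.2) for windows of expected size at most $n^{\beta/(\beta+1)-\varepsilon}$, for any fixed $\varepsilon>0$. Part (i) shows that this exponent is best possible for $\beta<2$.

## 5. Proofs

We use the convexity of $H^2$ and two elementary inequalities for densities $p,q$ and a bounded function $\phi$:
$$\int\phi^2p\le2\int\phi^2q+2\|\phi\|_\infty^2H^2(p,q),\qquad \Big|\int\phi(p-q)\Big|^2\le2H^2(p,q)\int\phi^2(p+q). \tag{5.1}$$

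The first lemma is Theorem 2 of Baraud and Birgé [2], applied to models with one element each. Their procedure uses only likelihood ratios, so it does not require the design distribution.

**Lemma 5.1.** *Let $p_j(y\mid x)$ be finitely many conditional densities, with weights $\Delta_j$ satisfying $\sum e^{-\Delta_j}\le1$. Given $m$ independent, identically distributed pairs with conditional density $p$, one can select $\hat\jmath$ so that, for each $z>0$, with probability at least $1-e^{-z}$,*
$$\mathbf H^2(p,p_{\hat\jmath})\le C_0\min_j\{\mathbf H^2(p,p_j)+(\Delta_j+1+z)/m\}.$$
*Here $\mathbf H^2$ is the average of $H^2$ over the design distribution, and $C_0$ is an absolute constant.*

Next we choose a kernel. Let $K_0$ be an even density whose Fourier transform is infinitely differentiable and compactly supported. Then $|K_0^{(j)}(y)|\le C^j(1+|y|)^{-4}$ for $j\ge1$. Let $K$ be the convolution of $K_0$ with the density proportional to $(1+|y|)^{-4}$. It is even and satisfies
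$$K(y)\asymp(1+|y|)^{-4},\qquad |K^{(j)}|\le C^jK\quad(j\ge1). \tag{5.2}$$
Put $K_b=b^{-1}K(\cdot/b)$, and let $U,U'$ be independent with density $K$.

**Lemma 5.2.** *Let $p$ be a mixture of translates of $f\in\mathscr F_\beta$, and put $q=p*K_b$. Then*
$$H^2(p,q)\le Cb^\beta,\qquad q(y+t)\le C(1+|t|/b)^4q(y),$$
*and, for $j\ge1$,*
$$\int\frac{(q^{(j)})^2}{q}\le C^{2j}b^{\beta-2j},\qquad (q^{(j)})^2\le C^{2j}b^{\beta-1-2j}q.$$

*Proof.* By convexity, $H^2(p,p_t)\le B|t|^\beta$ and $H^2(p,q)\le BE|bU|^\beta$. The second assertion follows from (5.2). Define
$$\rho(y)=\iint K_b(y-x)K_b(y-x')\{p(x)^{1/2}-p(x')^{1/2}\}^2\,dx\,dx'.$$
Since $K_b^{(j)}$ integrates to zero, (5.2) and the Cauchy–Schwarz inequality give
$$|q^{(j)}(y)|\le(C/b)^jE|p(y-bU)-p(y-bU')|\le2(C/b)^j\{q(y)\rho(y)\}^{1/2}.$$
Now $\int\rho\le BE|b(U-U')|^\beta\le Cb^\beta$. Also $|\rho'|\le C\rho/b$, so $\sup\rho\le Cb^{\beta-1}$. ∎

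### Proof of Theorem 4.1

We often take the first $m$ pairs whose design points fall in a given cube, with $m$ at most half the expected number. That number will always exceed a fixed power of $n$. By Chernoff's inequality, the probability that any cube runs short tends to zero. Extending the sample by fictitious independent pairs, we may therefore treat these subsamples as independent and identically distributed, independent for disjoint cubes, and independent of the pairs outside $D$.

Take a fixed multiple of $n$ pairs from $D$ in this way, rescale $D$ to $[0,1]^d$, and split the pairs into three equal parts. These operations change only constants.

The construction involves constants $\varepsilon,\theta\in(0,1)$, $\Gamma,A\ge1$ and an integer $k\ge2$. They are fixed until the end of the proof. The letters $C,c$ denote constants independent of these five and of $\beta$, whereas $C_*$ may depend on the five. Bounds are asserted for $n$ large, given the five constants.

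**Step 1: a first fit.** Put $J=[-\lceil\log^2n\rceil,\lceil\log^2n\rceil]$. For each dyadic $t\in[n^{-1},1]$, take a uniform $t$-net in $\mathscr G$ of log-cardinality at most $Ct^{-d/s}$ [15]. Take also all histograms on $J$ with bin width $t$ whose bin probabilities are multiples of $n^{-4}$. Their log-cardinality is at most $Ct^{-1}\log^3n$.

By convexity, averaging $f$ over bins of width $t$ changes it by squared Hellinger distance at most $t^{-1}\int_{-t}^tH^2(f,f_z)\,dz\le2Bt^\beta$. Truncation to $J$ and rounding add $O(n^{-2})$.

Apply Lemma 5.1 to the first part of the sample. The candidates are $f'\{y-g'(x)\}$, with $f'$ a histogram and $g'$ a net point of the same resolution $t$, and the weights are $C(t^{-d/s}+t^{-1}\log^3n)$. Evaluate the bound at $t\in[\delta,2\delta)$ and $z=\delta^{-d/s}=n\delta^\beta$. Since $s<d$, with probability tending to one the selected pair $(\tilde f,\tilde g)$ satisfies
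$$E_XH^2\big(f_{g(X)-\tilde g(X)},\tilde f\big)\le C\delta^\beta.$$
Until the end of Step 5 we condition on the first part of the sample and assume this event.

Let $\tau$ be the value of $g-\tilde g$ at a point where the integrand does not exceed its mean, and put $u=g-\tilde g-\tau$. Then $|u|\le4L$. By the triangle inequality, (2.2) and $\beta\ge1$,
$$H^2(\tilde f,f_\tau)\le C\delta^\beta,\qquad\int|u|\le C\delta. \tag{5.3}$$
In particular,
$$|H(\tilde f,\tilde f_t)-H(f,f_t)|\le C\delta^{\beta/2}\quad\text{for all }t. \tag{5.4}$$

Let $\tilde\delta$ be the least dyadic $t\ge n^{-1}$ with $nt^{d/s}H^2(\tilde f,\tilde f_t)\ge C_1$. By (2.2) and (5.4), the left side is bounded by a constant when $t<\delta$, and we choose $C_1$ above that constant. The inequality holds when $t$ is a sufficiently large multiple of $\delta$. Hence $\delta\le\tilde\delta\le C\delta$, and we set $\hat h=\tilde\delta^{1/s}$.

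**Step 2: a pilot with light tails.** Divide the unit cube into $M$ equal cubes $Q$ of side $\eta$, with $\eta^d\asymp\Gamma\tilde\delta^{d/s}$. Then $\eta^s\le C\Gamma\delta$. From the second part of the sample take $m\asymp\Gamma N$ pairs in each cube.

In $Q$ apply Lemma 5.1 to the candidates $\tilde f\{y-\tilde g(x)-\pi(x)\}$. Here $\pi$ ranges over polynomials of degree at most $r$ in the coordinates that rescale $Q$ to the unit cube, with $\sup_Q|\pi|\le5L$ and coefficient vector $\tilde\delta\nu$ for an integer vector $\nu$. Use weights $C\log(2+|\nu|)$. Let $\hat\pi_Q$ be the selected polynomial, and on $Q$ put
$$v=u-\hat\pi_Q,\qquad V_Q=\sup_Q|v|,\qquad W_Q=\Gamma^2+(V_Q/\delta)^\beta.$$
Note that $V_Q\le\delta W_Q$. We claim that, for every integer $p\ge1$,
$$\Big(M^{-1}\sum_QEW_Q^p\Big)^{1/p}\le C(\Gamma^2+p/\Gamma). \tag{5.5}$$

Let $\bar u_Q$ be the mean of $|u|$ over $Q$. By Taylor's theorem, some candidate $\pi$ is uniformly within $C\Gamma\delta$ of $u$. By equivalence of norms on polynomials, its weight is at most $C\Gamma+C\log(1+\bar u_Q/\delta)$. Lemma 5.1, (5.3) and (2.2) show that, with probability at least $1-e^{-z}$, the mean of $|v/\delta|^\beta$ over $Q$ is at most
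$$C\big[\Gamma^2+\Gamma^{-1}\{\log(1+\bar u_Q/\delta)+z\}\big].$$
Since $v$ is within $C\Gamma\delta$ of a polynomial, the same bound holds for $W_Q$. Finally, by (5.3),
$$M^{-1}\sum_Q\log^p(1+\bar u_Q/\delta)\le p!\,M^{-1}\sum_Q(1+\bar u_Q/\delta)\le Cp!.$$
Minkowski's inequality now gives (5.5).

In each $Q$ fix one subcube $Q'$ of side $\theta\eta$. Write $v$ as its Taylor polynomial plus a remainder. The polynomial is bounded by $C(V_Q+\eta^s)$. The remainder is Hölder with constant $C$ if $s\le1$, and has gradient at most $C\eta^{s-1}$ if $s>1$. Therefore
$$\sup_{x,x'\in Q'}|v(x)-v(x')|\le C\theta^{\min(s,1)}\delta W_Q. \tag{5.6}$$
A new observation in $Q'$ has residual
$$R=Y-\tilde g(X)-\hat\pi_Q(X)=e+\tau+v(X).$$

**Step 3: a nearly unbiased measurement of the pilot's error.** Put $a=A\tilde\delta$, $\tilde q=\tilde f*K_a$, $q=f_\tau*K_a$ and $\tilde I=\int(\tilde q')^2/\tilde q$. By (5.3) and Lemma 5.2, $H(\tilde f,\tilde q)\le Ca^{\beta/2}$. Hence
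$$H(\tilde f,\tilde f_t)\le Ca^{\beta/2}+\tfrac12|t|\tilde I^{1/2}.$$
Taking $t$ to be a large constant multiple of $a$, and using (5.4) and (2.2), we obtain $\tilde I\ge ca^{\beta-2}$.

Define
$$\psi_0=-\frac{\tilde q'}{\tilde I\tilde q},\qquad\psi=\psi_0*K_a,\qquad\Psi(t)=E\psi(e+\tau+t)=\int\psi_0q_t.$$
Then
$$\|\psi_0\|_\infty\le Ca^{1-\beta},\qquad\int\psi_0\tilde q=0,\qquad\int\psi_0^2\tilde q\le Ca^{2-\beta},\qquad\int\psi'\tilde f=1.$$
Since $H^2(q_t,\tilde q)\le C(\delta^\beta+|t|^\beta)$, (5.1) and Jensen's inequality give
$$E\psi(e+\tau+t)^2\le\int\psi_0^2q_t\le Ca^{2-\beta}(1+|t/a|^\beta),\qquad|\Psi(t)|\le Ca(1+|t/a|^\beta). \tag{5.7}$$

By (5.2), $(\psi')^2\le Ca^{-2}\psi_0^2*K_a$, so $\int(\psi')^2(f_\tau+\tilde f)\le Ca^{-\beta}$. Thus (5.1) and (5.3) yield
$$|\Psi'(0)-1|=\Big|\int\psi'(f_\tau-\tilde f)\Big|\le C(\delta/a)^{\beta/2}\le CA^{-1/2}.$$
The Cauchy–Schwarz inequality, (5.7) and Lemma 5.2 give $|\Psi''(t)|\le Ca^{-1}(1+|t|/a)$. Consequently,
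$$|\Psi(t)-\Psi(0)-t|\le CA^{-1/2}\delta W_Q^3\qquad(|t|\le V_Q). \tag{5.8}$$

Let $\mu_Q=E\Psi\{v(X)\}$, with $X$ drawn from the design restricted to $Q'$. Since $a^{1-\beta}\le\delta^{1-\beta}$, (5.7) implies
$$|\mu_Q|\le C\delta(A+W_Q). \tag{5.9}$$
Put $\tau'=\tau-\Psi(0)$ and $w=v(X)-\mu_Q+\Psi(0)$. By (5.6) and (5.8),
$$R-\mu_Q=e+\tau'+w,\qquad|w|\le C\{\theta^{\min(s,1)}+A^{-1/2}\}\delta W_Q^3. \tag{5.10}$$
The constant $\tau'$ is the same for all cubes.

**Step 4: the estimator.** From the third part of the sample take, in each $Q'$, $k$ groups of $m'$ pairs, with $m'\ge N/C_*$. Number the groups $0,\dots,k-1$, and put $b=\varepsilon\tilde\delta$.

Let $\hat q_Q(y)$ be the average of $K_b(y-R_i)$ over group 0, and let $q_Q$ be its mean. For $j\ge1$, let $Z_{Qj}$ be the average of $\psi(R_i)$ over group $j$; its mean is $\mu_Q$. Define
$$S_Q=\sum_{j=0}^{k-1}\frac{Z_{Q1}\cdots Z_{Qj}}{j!}\hat q_Q^{(j)},\qquad S=M^{-1}\sum_QS_Q.$$
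Let $\check f$ be the positive part of $S$, restricted to $J$ and normalized to be a density. (If it vanishes, take any density.) Let $\hat\tau$ be the average over $Q$ of $\bar R_Q-Z_{Q1}$, where $\bar R_Q$ is the mean residual in group 0. The estimator is
$$\hat f(y)=\check f(y+\hat\tau).$$

**Step 5: its error.** Write $E'$ and $\operatorname{var}'$ for moments conditional on the first two parts of the sample. Put
$$\bar q_Q=q_Q(\cdot+\mu_Q),\qquad\bar q=M^{-1}\sum_Q\bar q_Q.$$
Lemma 5.2 applies to each $q_Q$. We bound four terms, choosing the constants in the order $\varepsilon$, $\Gamma$, $(A,\theta)$, $k$.

*Taylor remainder.* By independence, $E'S_Q$ is the Taylor polynomial of degree $k-1$ for $q_Q(y+\mu_Q)$. The integral form of the remainder and Lemma 5.2 give
$$\int\frac{(E'S_Q-\bar q_Q)^2}{\bar q_Q}\le\frac{C^{2k}b^\beta}{(k!)^2}\Big(1+\frac{|\mu_Q|}b\Big)^{2k+4}.$$
By the Cauchy–Schwarz inequality, $(E'S-\bar q)^2/\bar q$ is at most the average of the integrands on the left. Use (5.9), then (5.5) with $p=2k+4$, and $k!\ge(k/e)^k$. For a constant $C_2$ independent of the five tuning constants, this gives
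$$E\int\frac{(E'S-\bar q)^2}{\bar q}\le b^\beta k^4\Big\{\frac{C_2(A+\Gamma^2)}{\varepsilon k}+\frac{C_2}{\varepsilon\Gamma}\Big\}^{2k+4}.$$
Take $\Gamma=\max(1,2C_2/\varepsilon)$. Whatever the value of $A$, a sufficiently large $k$ makes the right side at most $b^\beta\le C\varepsilon/N$.

*Remaining blur.* Given $\Gamma$, (5.5) and (5.10) allow us to choose $A$ and $\theta$ so that $Ew^2\le\varepsilon^2\delta^2$, where the expectation includes an average over $Q$. Since $\bar q$ is the conditional density of $e+\tau'+w+bU$, convexity gives
$$EH^2(\bar q,f_{\tau'})\le BE|w+bU|^\beta\le C\varepsilon/N. \tag{5.11}$$
We now fix $k$ as in the preceding paragraph.

*Variance.* By (5.7) and (5.9), $E'Z_{Qj}^2\le C_*\delta^2W_Q^2$. By (5.2), for $0\le j<k$,
$$\operatorname{var}'\hat q_Q^{(j)}(y)\le\frac{C_*b^{-2j}q_Q(y)}{N\delta}.$$
For $j\ge1$, the last assertion of Lemma 5.2 gives the same bound for $q_Q^{(j)}(y)^2$. Hence
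$$\operatorname{var}'S_Q\le E'(S_Q-q_Q)^2\le\frac{C_*W_Q^{2k}q_Q}{N\delta}\le\frac{C_*W_Q^{2k+4}\bar q_Q}{N\delta}.$$
The $S_Q$ are conditionally independent and $MN\ge n/C_*$, so
$$\operatorname{var}'S/\bar q\le C_*(n\delta)^{-1}\max_QW_Q^{2k+4}.$$
Since (5.5) holds for every $p$, the expectation of the maximum is $O(n^\kappa)$ for every $\kappa>0$. Moreover $n\delta/N\ge n^{(1-s/d)/3}$. As $s<d$, it follows that
$$E\int_J\operatorname{var}'S/\bar q=o(N^{-1}).$$

*Centering.* By (5.10) and $Ee=0$, the difference $E'\hat\tau-\tau'$ is the average over $Q$ of $E'w$. Also
$$E\operatorname{var}'\hat\tau\le C_*(n^{-1}+\delta^2/M)=o(\delta^2),$$
because $\beta\ge1$ gives $n\delta^2\ge n^{(1-s/d)/3}$. Thus $E|\hat\tau-\tau'|^\beta\le\{C\varepsilon+o(1)\}/N$.

To combine these bounds, note that normalization at most doubles the $L_2$ distance between square roots. Therefore
$$H^2(\check f,\bar q)\le4\int_J\frac{(S-\bar q)^2}{\bar q}+4\int_{J^c}\bar q.$$
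By (5.1), the last integral is at most $2\int_{J^c}f_{\tau'}+2H^2(\bar q,f_{\tau'})$. The first of these terms is $o(N^{-1})$ by (2.2), since $\tau'$ is bounded. The second is controlled by (5.11). Finally,
$$H(\hat f,f)\le H(\check f,\bar q)+H(\bar q,f_{\tau'})+B^{1/2}|\hat\tau-\tau'|^{\beta/2}.$$
On the event of Step 1, the conditional expectation of $NH^2(\hat f,f)$ is thus at most $C\varepsilon+o(1)$, uniformly over the model.

Letting $\varepsilon$ tend to zero sufficiently slowly proves (4.1). Replacing $\hat f$ by a member of a fixed countable dense set of densities within Hellinger distance $n^{-1}$, we may assume that it takes countably many values.

The window contains $O_p(N)$ design points, so (4.2) follows from (2.4). For large $n$ the window is disjoint from $D$. Conditionally on the design and the data in $D$, the quantile $\hat t_\alpha$ is fixed and $\mathbf e$ still has independent components with density $f$. The statements about $T$ therefore follow from (4.2). ∎

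### Proof of Theorem 4.2

By (4.1) and (2.4), there is a deterministic sequence $\varepsilon_n\to0$ such that the following hold with probability at least $1-\varepsilon_n$. First, $h_\beta\le\hat h\le Ch_\beta$. Second, regard $\hat f$ and $\hat h$ as fixed. Then, for every $g$ and every design in $\mathscr P$, the distributions of the data in $\mathscr W(\lambda\hat h)$ under error densities $f$ and $\hat f$ are within $\varepsilon_n$ in total variation.

Put $\hat l=\Lambda(\hat f,\alpha+\varepsilon_n,\lambda\hat h)+n^{-1}$. Let $\hat T$ be an estimator satisfying (3.1) for this density, level, window and half-length. Only countably many such choices are involved, so $\hat T$ is measurable.

On the event just described, any estimator valid at level $1-\alpha$ under $f$ is valid at level $1-\alpha-\varepsilon_n$ under $\hat f$. Hence
$$\hat l-n^{-1}\le\Lambda(f,\alpha,\lambda\hat h)\le\Lambda(f,\alpha,\lambda h_\beta).$$
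On the same event, the chosen estimator has coverage at least $1-\alpha-2\varepsilon_n$ under $f$. By our sampling convention, $(\hat f,\hat h)$ may be taken independent of the data outside $D$. The coverage assertion follows. ∎

### Proof of (3.2)

Compare $g\equiv0$ with a bump in $\mathscr G$ of height $a\delta$ at $x_0$ and width $h_\beta$. The squared Hellinger distance between the two sample distributions is at most $CN(a\delta)^\beta\le Ca$. For small $a$ this gives the lower bound.

For the upper bound, apply Lemma 5.1 in the window to the candidates $f\{y-\pi(x)\}$. Here $\pi$ is a polynomial of degree at most $r$ in rescaled coordinates, bounded by $2L$, with coefficients in $\delta\mathbb Z$. Use equal weights, which are $O(\log n)$, and $z=\log n$. As in Step 2, with probability tending to one the selected polynomial is uniformly within $C\delta\log n$ of $g$. ∎

### Proof of Theorem 4.3

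Let $\varphi$ be a compactly supported, continuously differentiable orthonormal wavelet with $\int\varphi=\int y\varphi(y)\,dy=0$ [8], and put $\varphi_{lj}(y)=2^{l/2}\varphi(2^ly-j)$. Let $f^0$ be an even density, positive and constant on $[-2,2]$, whose square root is smooth and compactly supported. For coefficients $|\vartheta_{lj}|\le1$ define
$$f^\vartheta=f^0+a\sum_{l\ge l_0}2^{-l(\beta+1)/2}\sum_j\vartheta_{lj}\varphi_{lj}.$$
The inner sum is over the $\asymp2^l$ wavelets supported in $[-1,1]$. For small $a$, these are uniformly bounded densities with mean zero, bounded away from zero on $[-2,2]$. In this proof constants may depend on $\beta$.

Put $\bar\vartheta_l^2=2^{-l}\sum_j\vartheta_{lj}^2$. The term at level $l$ has $L_2$ norm $a2^{-l\beta/2}\bar\vartheta_l$, and its derivative has norm at most $C2^l$ times that. Hence, for $|t|\le1$,
$$H(f^\vartheta,f^\vartheta_t)\le C|t|+C\sum_l\min(1,2^l|t|)\,2^{-l\beta/2}\bar\vartheta_l. \tag{5.12}$$

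We check that $f=f^\xi$ belongs to $\mathscr F_\beta$ for every array $\xi$ of signs. The upper bound in (2.2) follows from (5.12), since $\beta<2$. For the lower bound, let $t>0$ and $\bar f=t^{-1}\int_0^tf_z\,dz$. Then $\|f-\bar f\|_2\le Ct^{\beta/2}$ and $\|\bar f'\|_2=t^{-1}\|f-f_t\|_2$. Take wavelet coefficients at level $l$, using Bessel's inequality for $f-\bar f$ and integration by parts for $\bar f$. This gives
$$c2^{-l\beta/2}\le Ct^{\beta/2}+C2^{-l}t^{-1}\|f-f_t\|_2.$$
Choose $2^{-l}$ to be of the order of a large constant times $t$. For small $t$ we obtain $H(f,f_t)\ge c\|f-f_t\|_2\ge ct^{\beta/2}$. For the remaining $t$, use $H(f,f_t)\ge j^{-1}H(f,f_{jt})$, with $j$ the least integer for which the two supports on the right are disjoint.

Now let the signs be independent and uniform. Let $\vartheta_{lj}$ be the posterior mean of $\xi_{lj}$ given at most $n$ errors. Conditioning also on the other signs can only increase its second moment. In the resulting two-point problem, with sample densities $p_+$ and $p_-$, that moment is
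$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le H^2(p_+,p_-).$$
Therefore
$$E\vartheta_{lj}^2\le\min\{1,Cn2^{-l(\beta+1)}\}. \tag{5.13}$$

*Part (i).* Choose $l$ with $2^{-l}\asymp n^{-1/(\beta+1)}$ so that (5.13) is at most $1/4$. Any estimator of $\xi_{lj}$ then errs with probability at least $1/4$. So with probability at least $1/8$, any estimator $\hat\xi$ errs at a fraction at least $1/8$ of the signs at level $l$. On that event,
$$H^2(f^{\hat\xi},f^\xi)\ge c\|f^{\hat\xi}-f^\xi\|_2^2\ge cn^{-\beta/(\beta+1)}.$$
The $m$-fold products are then at total variation distance at least $1-(1-H^2/2)^m\ge c'$.

Apply this to the $\hat\xi$ whose $m$-fold product is nearest to $\hat P$, to within $n^{-1}$. The triangle inequality gives the first assertion. For the second, condition on the design and note that $N\ge n^{\beta/(\beta+1)}$ when $s\ge d$.

*Part (ii).* Let $v$ be a smooth, odd, compactly supported function on $\mathbb R^d$ with $v(z_0)=1$ for some $z_0$. Put
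$$\eta=n^{-3/\{(\beta+1)(2s+d)\}},\qquad g_1(x)=a_1\eta^sv\{z_0+(x-x_0)/\eta\}.$$
For small $a_1$ we have $g_1\in\mathscr G$, and for large $n$ the variable $g_1(X)$ is symmetrically distributed. Let $\chi$ be its characteristic function, which is real.

Let $P_0$ and $P_1$ be the distributions of the data under $g\equiv0$ and $g=g_1$, averaged over $\xi$. Let $p$ be the joint density of the $n$ errors after this averaging, and let $\Phi$ be the unitary Fourier transform of $\sqrt p$. By Plancherel's identity,
$$H^2(P_0,P_1)=2\int|\Phi(\omega)|^2\Big\{1-\prod_i\chi(\omega_i)\Big\}d\omega\le2\sum_i\int|\Phi(\omega)|^2\{1-\chi(\omega_i)\}\,d\omega.$$
Each term on the right corresponds to shifting one error only. The conditional density of that error, given the other $n-1$, is $f^\vartheta$, with $\vartheta$ the array of posterior means. Thus
$$H^2(P_0,P_1)\le nEH^2\big(f^\vartheta,f^\vartheta_{g_1(X)}\big),$$
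where $X$ is independent of $\vartheta$.

By (5.12), (5.13) and Minkowski's inequality,
$$\{EH^2(f^\vartheta,f^\vartheta_t)\}^{1/2}\le C|t|\sum_l2^{l(1-\beta/2)}\min\{1,n2^{-l(\beta+1)}\}^{1/2}\le C|t|\,n^{(2-\beta)/(2\beta+2)}.$$
The sum is geometric on both sides of its largest term, because $1\le\beta<2$. Therefore
$$H^2(P_0,P_1)\le Ca_1^2n^{3/(\beta+1)}\eta^{2s+d}=Ca_1^2.$$
Under $P_0$, the interval $\mathscr I$ contains both $0$ and $g_1(x_0)=a_1\eta^s$ with probability at least $1-2\alpha-Ca_1-o(1)$. For small $a_1$ this is bounded away from zero. Since $P_0$ is an average of the $P_f$ over $f\in\mathscr F_\beta$, the proof is complete. ∎

## References

[1] Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

[2] Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: General theory and applications. *Ann. Statist.* **46** 3767–3804.

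[3] Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207** 425–517.

[4] Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

[5] Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* **28** 2998–3022.

[6] Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

[7] Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[8] Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* **41** 909–996.

[9] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

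[10] Efromovich, S. (2005). Estimation of the density of regression errors. *Ann. Statist.* **33** 2194–2227.

[11] Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proc. 36th Conference on Learning Theory*.

[12] Hall, P. (1992). On bootstrap confidence intervals in nonparametric regression. *Ann. Statist.* **20** 695–711.

[13] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

[14] Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* **42** 1970–2002.

[15] Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2* **17** 277–364.

[16] Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

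[17] Linton, O. and Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory* **23** 371–413.

[18] Meister, A. and Reiß, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. *Probab. Theory Related Fields* **155** 201–229.

[19] Neumann, M. H. and Polzehl, J. (1998). Simultaneous bootstrap confidence bands in nonparametric regression. *J. Nonparametr. Statist.* **9** 307–333.

[20] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

[21] Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.
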